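# Sieve Approximation of Dynamic Discrete Choice Models: Second-Order Error Bounds from Simulated Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve value function iteration (Arcidiacono, Bayer, Bugni, and James (2012)) has an error of order $\eta/(1-\beta)$, where $\beta$ is the discount factor and $\eta$ is the best uniform error available in the sieve. That guarantee assumes that the evaluated states control the sup-norm and that a nonconvex criterion is minimized globally. We remove both assumptions for infinite horizon discrete choice models with bounded payoffs, logit or similarly smooth shocks, and a linear sieve with bounded basis functions. In the logit case the error at any given state falls to $\eta^2/(1-\beta)$ plus a chosen tolerance. The method needs simulated transitions and one-step expectations of the basis functions. The number of states it visits does not depend on the size of the state space, and is polynomial in $1/(1-\beta)$, the coefficient bound, and the inverse tolerance. It is exponential in a known bound on the oscillation of the value function, or of the error of a pilot approximation. We show that this exponential dependence is unavoidable.

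**Keywords:** Dynamic discrete choice, Large state space, Sieve approximation, Stochastic convex optimization.

**JEL Codes:** C25, C61, C63.

## 1 Introduction

When a dynamic model has many state variables, its value function cannot be tabulated. The usual remedy is to represent it by a moderate number of basis functions, with coefficients chosen so that the Bellman equation nearly holds at selected states. The researcher then needs to know which states to select, how to find the coefficients, and how much accuracy is lost.

Arcidiacono, Bayer, Bugni, and James (2012), henceforth ABBJ, answer the last question for sieve value function iteration (SVFI). Let $V$ be the value function, $\Gamma$ the Bellman operator, $d$ the sup-norm metric, and $\eta_n$ the distance from $V$ to a sieve space $\Theta_n$. SVFI minimizes $d_n(\theta,\Gamma^k\theta)$ over $\Theta_n$ for a computable pseudo-metric $d_n$. Their Assumption A.2 requires $K_1d_n-\eta_{1,n}\le d\le K_2d_n+\eta_{1,n}$ on the whole function space. Their Assumption A.3 requires the minimum to be found up to $\eta_{2,n}$. Their main result, Theorem 3.1, is the rate of convergence implied by

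$$
d(\hat\theta_n^{\,\mathrm{SVFI}},V)\le\frac{(1+K_2/K_1)\eta_{1,n}+K_2\eta_{2,n}+(K_2/K_1)(1+\beta^k)\eta_n}{1-\beta^k}.\tag{1.1}
$$

This bound has three limitations in large problems. If the function space contains all functions bounded by a constant, $\eta_{1,n}$ is small only when $d_n$ uses every state. The criterion is generally nonconvex, and the algorithm proposed for it is justified only if it converges. Finally, $\eta_n$ is multiplied by 199 when $k=1$ and $\beta=0.99$, and raising $k$ has exponential cost.

We address all three by exploiting the utility shocks of a discrete choice model. We simulate an agent who acts on the current approximation, add up the Bellman residuals along the path, and take a gradient step on an exponential function of the sum. Write $H=1/(1-\beta)$. Suppose that payoffs and basis functions are bounded, the sieve is linear with coefficient bound $R_n$, and the shocks are logit. Suppose also that the model can be simulated and that one-step expectations of the basis are available. We obtain the following results.

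1. *Second-order error:* at any state, the expected absolute error is at most $H\eta_n^2+\zeta$, for any tolerance $\zeta>0$. Neither A.2 nor A.3 is assumed (Theorem 3.1).

2. *Cost:* the expected number of visited states is a fixed polynomial in $H$, $R_n$, and $1/\zeta$, times $e^{O(B)}$. Here $B$ is a known bound on the oscillation of $V$, or of the error of a pilot approximation (Theorem 3.1).

3. *No amplification of the leading term:* fit the sieve to these estimates. Under A.2, with high probability, the fit satisfies the $k=\infty$ limit of Eq. (1.1) up to $2K_2(H\eta_n^2+\zeta)$. A similar bound needs a norm comparison only within the sieve (Theorem 3.2).

4. *Necessity:* no method attains the first result at a cost polynomial in $B$ and the other parameters (Theorem 4.1).

Results 1–3 extend to other smooth shocks, including probit, after a change in the unit of utility. ABBJ's theorem holds for any contraction and any sieve, so ours is a stronger conclusion for a narrower class.

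Other guarantees for approximate dynamic programming also restrict the evaluated states or the sieve. Kristensen, Mogensen, Moon, and Schjerning (2021) work with projected Bellman operators that are contractions. Munos and Szepesvári (2008) need a covering distribution and a sieve that is nearly closed under $\Gamma$. The linear program of de Farias and Van Roy (2003) has weighted $L^1$ error $2H\eta_n$, and its sampled version (de Farias and Van Roy (2004)) draws states from a distribution that depends on the unknown optimal policy. Shariff and Szepesvári (2020) assume a given set of core states instead. For models without shocks, Weisz et al. (2021) avoid such conditions but bound only the number of queries. In that setting even an exactly linear value function does not permit polynomial time unless NP = RP (Kane, Liu, Lovett, and Mahajan (2022)).

The closest results concern entropy-regularized control, which is the logit model. Foster, Mhammedi, and Rohatgi (2025) give a polynomial algorithm for finite horizon problems with exactly linear choice-specific values. They need no factor like our $e^{O(B)}$, whereas we allow an infinite horizon and any approximation error. Van der Laan and Kallus (2026) prove global convergence of a reweighted fitted iteration in the infinite horizon. They assume a norm comparison and good approximation along a whole path of shock scales, and their bound is of first order in the approximation error. Sieve-free planners (Kearns, Mansour, and Ng (2002), Grill et al. (2019), Dam (2026)) reach any accuracy, but their cost bounds are not polynomial in $H$. To our knowledge, no earlier result combines a second-order error with cost polynomial in $H$ when only $V$ is approximated and no coverage condition is imposed.

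Several ingredients are borrowed. Policy evaluation is known to be insensitive to first-order errors in the optimal choice probabilities (Aguirregabiria and Mira (2002)), though using this fact requires an accurate first stage. Upper bounds built from simulated paths appear in Brown, Smith, and Sun (2010), and Desai, Farias, and Moallemi (2012) minimize such bounds over a linear family. The exponential transformation comes from Kappen (2005) and Todorov (2006), and path sums of residuals are used by Nachum et al. (2017). The update is the online gradient method of Zinkevich (2003), applied to samples generated by the current iterate as in Ross, Gordon, and Bagnell (2011) and Ryu and Boyd (2014). Our contribution is a stopped convex loss that satisfies both inequalities of Lemma 3.1.

Section 2 sets up the model. Section 3 constructs the approximation and states its properties, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in Appendix A.

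## 2 The dynamic decision problem

The model is that of Rust (1987). An agent in state $x$, which lies in a standard Borel space $X$, sees shocks $\varepsilon$ and chooses $a$ from a finite set $A$. The payoff is $u(x,a)+\varepsilon(a)$ and the discount factor is $\beta\in(0,1)$. The law of the next state $x'$ depends only on $(x,a)$, and the law of the shocks depends only on the current state. All functions are measurable, and $u$ and $E[\max_a|\varepsilon(a)|\mid x]$ are bounded.

For a bounded function $f$ and a vector $q\in\mathbb R^A$, define

$$
P_af(x)=E[f(x')\mid x,a],\qquad q_f(x)=\big(u(x,a)+\beta P_af(x)\big)_{a\in A},
$$

$$
G_x(q)=E\big[\max_a\{q_a+\varepsilon(a)\}\mid x\big].
$$

The social surplus $G_x$ is convex and nondecreasing, and $G_x(q+c\mathbf 1)=G_x(q)+c$. Its gradient $p_x(q)$, when it exists, is the vector of choice probabilities. The integrated value function $V$ is the unique bounded fixed point of the contraction

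$$
\Gamma f(x)=G_x(q_f(x)).
$$

We write $\operatorname{osc}f=\sup f-\inf f$ for functions and vectors, $y_+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm.

## 3 Approximation along simulated paths

### 3.1 Approximating the value function

Without shocks, a small Bellman residual along an agent's own path says little, since a large payoff may be hidden at states the agent never reaches. With smooth shocks, moving choice probability toward such states has a cost. If the hidden gain is at most of order $B$, it matters only when the simulated agent finds evidence of it with non-negligible probability. This is why the states can be chosen by simulation.

Summing the residuals explains the gain in accuracy. At the best element of the sieve, each residual can be of order $\eta_n$, and bounding $H$ of them separately gives $H\eta_n$. Along a path they telescope, leaving a martingale with variance of order $H\eta_n^2$. Our criterion charges only for this variance.

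### 3.2 Assumptions

**Assumption D.1.** For a bounded pilot function $\theta_0$, possibly zero, and a basis $W_n:X\to\mathbb R^n$ with $\|W_n(x)\|\le1$,

$$
\Theta_n=\{\theta_0+c+W_n\cdot\rho:\ c\in\mathbb R,\ \|\rho\|\le R_n\},\qquad \eta_n=\min_{\theta\in\Theta_n}d(\theta,V).
$$

**Assumption D.2.** At any state $x$ and for every $a$, we can evaluate $u$, $\theta_0$, $W_n$, $P_a\theta_0$, $P_aW_n$, $G_x$, and $p_x$, and we can draw a next state. We call this a *visit* to $x$.

**Assumption D.3.** We know a number $B\ge1$ with $\operatorname{osc}(V-\theta_0)\le B$.

**Assumption D.4.** Each $G_x$ is differentiable. There is a known $\lambda\ge1$ such that, for all $x$ and all $q,q'$ in $\mathcal Q_x=\{q:\operatorname{osc}(q-q_{\theta_0}(x))\le6B\}$,

$$
G_x(q')-G_x(q)\le\frac1\lambda\log\sum_a p_{x,a}(q)\,e^{\lambda(q'_a-q_a)}.\tag{3.1}
$$

Taking $\rho=0$ shows that $2\eta_n\le B$. The coefficient bound in Assumption D.1 need not reduce accuracy. Suppose that $1,\psi_1,\dots,\psi_n$ are orthonormal under some probability measure, $\|\psi(x)\|\le\bar\psi$, and $W_n=\psi/\bar\psi$. The best unconstrained approximation has $\operatorname{osc}(W_n\cdot\rho)\le2B$, so $W_n\cdot\rho$ has standard deviation at most $B$. Hence $R_n=\bar\psi B$ suffices. For trigonometric bases in any dimension, one can take $\bar\psi=\sqrt{2n}$.

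Assumption D.2 adds simulation and the choice probabilities to the quantities that ABBJ use to implement SVFI with $k=1$.

Assumption D.3 always holds with $B=\max\{1,H\operatorname{osc}(\Gamma\theta_0-\theta_0)\}$, so its role is to determine the cost. A much smaller $B$ is often available. If the right side of Eq. (1.1) is known to be at most $1/2$, SVFI is itself a pilot with $B=1$. Example 3.1 needs no pilot.

Assumption D.4 holds for logit shocks with $\lambda=1$, and with equality. By Lemma A.1, it holds with $\lambda=\max\{1,2\kappa\}$ if $G_x$ is $C^2$ and $\partial p_{x,a}/\partial q_a\le\kappa p_{x,a}$ on $\mathcal Q_x$. The union of the sets $\mathcal Q_x$ is bounded modulo constants. By compactness, a finite $\kappa$ therefore exists for any state-independent shock law with a $C^2$ surplus and positive choice probabilities, such as probit or nested logit. It may depend on $B$ and on the range of $q_{\theta_0}$.

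Multiplying $u$, $\varepsilon$, and $\theta_0$ by $\lambda$ multiplies $V$, $B$, $R_n$, and $\eta_n$ by $\lambda$, and makes Eq. (3.1) hold with $\lambda=1$. **From now on utility is measured in these units.** In the original units, the term $H\eta_n^2$ below becomes $\lambda H\eta_n^2$, and the cost depends on $\lambda B$ and $\lambda R_n$.

**Example 3.1** (Replacing a machine with many components). Let $x\in[0,1]^J$ record wear, and let the shocks be mean-zero logit. Keeping the machine pays a nonincreasing function of $x$ that vanishes at $0$. It leads to the coordinatewise minimum $(x+\upsilon)\wedge1$, where $\upsilon\ge0$ is i.i.d. over time. Replacing it pays $-RC\le0$ and leads to $\upsilon\wedge1$.

The operator $\Gamma$ preserves nonincreasing functions, so $V$ is nonincreasing. With $c=\beta E[V(\upsilon\wedge1)]$,

$$
-RC+c\le V(x)\le V(0)=\log(1+e^{-RC})+c.
$$

Assumption D.3 thus holds with $\theta_0=0$ and $B=RC+1$, for every $J$ and every $\beta$.

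### 3.3 A simulation procedure

Fix the state $x_0$ whose value is wanted. Let $\phi(x)=W_n(x)-W_n(x_0)$ and $z_0=\theta_0(x_0)+H(\Gamma\theta_0-\theta_0)(x_0)$. The parameter $\omega=(z,s,\rho)$ ranges over

$$
\Omega=[z_0-HB,\ z_0+2HB^2]\times[-B,0]\times\{\rho:\|\rho\|\le R_n\},
$$

and it indexes the sieve function

$$
\theta_\omega(x)=z+s+\theta_0(x)-\theta_0(x_0)+\phi(x)\cdot\rho .
$$

The coordinate $z$ is a candidate upper bound for $V(x_0)$. We also use

$$
b(x;\rho)=\max\Big\{|\phi(x)\cdot\rho|,\ \max_a|P_a\phi(x)\cdot\rho|\Big\}
$$

and the constants

$$
\Lambda=(1+2R_n)e^{4B+1},\qquad M=10HB\Lambda,\qquad\Delta=4HB^2+2R_n .
$$

The diameter of $\Omega$ is at most $\Delta$.

Given the current parameter $\omega$, write $\theta=\theta_\omega$, $\pi(x)=p_x(q_\theta(x))$, and $P_\pi f(x)=\sum_a\pi_a(x)P_af(x)$. For a free argument $\omega'=(z',s',\rho')$, define

$$
r(x;\omega')=\Gamma\theta(x)+\beta P_\pi(\theta_{\omega'}-\theta)(x)-\theta_{\omega'}(x).\tag{3.2}
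$$

This function is affine in $\omega'$. At $\omega'=\omega$ it equals the Bellman residual $\Gamma\theta(x)-\theta(x)$.

**Algorithm 3.1.** *Start at $x_0$ with $S_0(\omega')=s'$. For $t=0,1,\dots$, carry out the first step that applies.*

1. *If $b(x_t;\rho)>2B+1$, stop and set*
$$
Z(\omega')=M^2\,\frac{(b(x_t;\rho')-2B)_+}{b(x_t;\rho)-2B}.
$$

2. *If $S_t(\omega)+r(x_t;\omega)>\log M$, let $\xi\in[0,1)$ solve $S_t(\omega)+\xi r(x_t;\omega)=\log M$. Stop and set*
$$
Z(\omega')=\exp\{2S_t(\omega')+2\xi r(x_t;\omega')\}.
$$

3. *Otherwise let $S_{t+1}(\omega')=S_t(\omega')+r(x_t;\omega')$. With probability $1-\beta$, stop and set $Z(\omega')=\exp\{2S_{t+1}(\omega')\}$. With probability $\beta$, draw $a_t$ from $\pi(x_t)$, draw $x_{t+1}$ given $(x_t,a_t)$, and continue.*

*Return the loss function $\ell(\omega')=z'+\tfrac12(Z(\omega')-1)$.*

By construction $S_t(\omega)\le\log M$ throughout, so $\xi$ is well defined. The loss is convex in $\omega'$. Moreover $0\le Z(\omega)\le M^2$, and $Z(\omega)=M^2$ after step 1 or 2. Step 1 examines only visited states, so no constraint is ever checked on all of $X$.

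### 3.4 Definition of the approximation

**Definition 3.1** (Pathwise sieve approximation). *Fix $N\ge1$ and $\omega_1\in\Omega$. For $i=1,\dots,N$, run Algorithm 3.1 at $\omega_i$ with fresh draws to obtain $\ell_i$. Let $g_i$ be a subgradient of $\ell_i$ at $\omega_i$, and let $\omega_{i+1}$ be the Euclidean projection onto $\Omega$ of*

$$
\omega_i-\frac{\Delta}{10HM^2\sqrt N}\,g_i .
$$

*The approximation of $V(x_0)$ is $\hat V_n(x_0)=N^{-1}\sum_{i=1}^N\ell_i(\omega_i)$.*

The projection clips two scalars and rescales one vector. Beyond the evaluations in Assumption D.2, each visit takes $O(n|A|)$ arithmetic operations.

If an element of the sieve is wanted, one convex fit supplies it.

**Definition 3.2** (Fitted approximation). *Fix states $x^1,\dots,x^m$ and $\delta\in(0,1)$. Let $d_n$ be the maximum distance or the root mean square distance over these states. Let $\tilde V_n(x^j)$ be a median of $\lceil8\log(m/\delta)\rceil$ independent copies of $\hat V_n(x^j)$. The fitted approximation $\hat\theta_n$ minimizes $d_n(\theta,\tilde V_n)$ over $\Theta_n$.*

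### 3.5 Properties of the approximation

The results rest on two inequalities for a single path.

**Lemma 3.1.** *Under Assumptions D.1–D.4, there is an $\omega^*\in\Omega$ with the following property. For every $\omega\in\Omega$, the loss returned by Algorithm 3.1 at $\omega$ satisfies*

$$
E[\ell(\omega)]\ge V(x_0)\qquad\text{and}\qquad E[\ell(\omega^*)]\le V(x_0)+H\eta_n^2.
$$

The first inequality says that no parameter can understate the value on its own paths. The second says that one fixed parameter does well on the paths of every other. Gradient steps then confine the average loss between the two bounds.

**Theorem 3.1.** *Let Assumptions D.1–D.4 hold, in units with $\lambda=1$, and put*

$$
C_n=21HM^2\Delta=O\big(H^4B^4(1+R_n)^3e^{8B}\big),
$$

*where the implied constant is absolute. For every $x_0\in X$ and $N\ge1$, the approximation uses at most $HN$ visits in expectation, has $E[\hat V_n(x_0)]\ge V(x_0)$, and satisfies*

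$$
E\big(V(x_0)-\hat V_n(x_0)\big)_++E\big(\hat V_n(x_0)-V(x_0)-H\eta_n^2\big)_+\le\frac{C_n}{\sqrt N}.\tag{3.3}
$$

*In particular:*

1. *The error obeys*
$$
\sup_{x\in X}E|\hat V_n(x)-V(x)|\le\frac{\eta_n^2}{1-\beta}+\frac{C_n}{\sqrt N}.
$$

2. *In a fixed model, if $\eta_n=O(\gamma_n)$ and $N\ge C_n^2\gamma_n^{-4}$, this error is $O(\gamma_n^2)$.*

The next result gives uniform bounds and returns to the sieve.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\zeta>0$, $N\ge16C_n^2/\zeta^2$, and $e_n=H\eta_n^2+\zeta$. With probability at least $1-\delta$, all of the following hold.*

1. *$\max_j|\tilde V_n(x^j)-V(x^j)|\le e_n$ and $d_n(\hat\theta_n,V)\le\min_{\theta\in\Theta_n}d_n(\theta,V)+2e_n$.*

2. *If $K_1d_n(\theta,V)-\eta_{1,n}\le d(\theta,V)\le K_2d_n(\theta,V)+\eta_{1,n}$ for all $\theta\in\Theta_n$, then*
$$
d(\hat\theta_n,V)\le(1+K_2/K_1)\eta_{1,n}+(K_2/K_1)\eta_n+2K_2e_n .
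$$

3. *If $d(\theta,\theta')\le Kd_n(\theta,\theta')$ for all $\theta,\theta'\in\Theta_n$, then*
$$
d(\hat\theta_n,V)\le(1+2K)\eta_n+2Ke_n .
$$

When $X$ is finite, part 1 can be applied to all states, which gives $d(\tilde V_n,V)\le H\eta_n^2+\zeta$. Each value of $\tilde V_n$ can be computed when it is needed, with a number of visits that depends on $\#X$ only through $\log\#X$.

Part 2 allows a direct comparison with Eq. (1.1). Take the case most favorable to SVFI, with $d_n=d$ and exact minimization. The two bounds are

$$
\text{SVFI: }\ \eta_n+\frac{2\beta^k}{1-\beta^k}\,\eta_n,\qquad\qquad\hat\theta_n:\ \ \eta_n+\frac{2}{1-\beta}\,\eta_n^2+2\zeta.
$$

No element of the sieve has error below $\eta_n$. Hence $\hat\theta_n$ attains the best possible leading constant when $H\eta_n\to0$ and $\zeta=o(\eta_n)$.

SVFI does not share this property. Let $X=\{0,1\}$, let two logit actions both lead to state $0$, and choose payoffs so that $\Gamma f(x)=2\eta x+\beta f(0)$. Then $V(x)=2\eta x$, and the constants approximate it within $\eta$. SVFI over the constants returns $\eta/(1-\beta^k)$, which is also its error at state $0$.

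The condition in part 3 involves only the basis, and few states are needed to meet it. Differences of sieve functions lie in a space of dimension $m\le n+1$. Choose $m$ states at which the absolute determinant of a basis of this space is at least half its supremum. Cramer's rule then gives $K\le2(n+1)$ for the maximum distance.

## 4 A lower bound on the cost

The only exponential factor in Theorem 3.1 is $e^{O(B)}$. The next result shows that such a factor is necessary. It adapts the hidden-leaf construction of Kearns, Mansour, and Ng (2002) and Du, Kakade, Wang, and Yang (2020) to logit shocks.

**Theorem 4.1.** *For every integer $L\ge1$ and $\eta\in(0,1)$, there is a family of two-action logit models with a common sieve and a common state $x_0$ that satisfies Assumptions D.1–D.4 with*

$$
\theta_0=0,\quad B=4L,\quad H=2L,\quad R_n=8L^2,\quad n=O(L^5/\eta^2),\quad\eta_n\le\eta .
$$

*Suppose that a procedure learns about the model only through visits, and that in every model of the family it estimates $V(x_0)$ within $L/2$ with probability at least $2/3$. Then in some model it makes at least $2^{B/4}/3$ visits in expectation.*

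With $\eta=1/(4L)$, we have $H\eta_n^2\le1/8$, and all the parameters are polynomial in $B$. An error of $H\eta_n^2+1/4$ therefore cannot be guaranteed at polynomial cost.

## 5 Conclusion

In bounded discrete choice models with smooth shocks, a linear sieve can be fitted on states that the approximation itself generates, using only convex gradient steps. The resulting value estimates have error of second order in the best sieve error. For a fixed oscillation bound and a fixed smoothness constant, the cost is polynomial in the horizon, the coefficient bound, and the inverse tolerance.

The constant $C_n$ is a conservative worst-case bound, and we have not studied numerical performance. We do not claim that its exponents, or the term $H\eta_n^2$, are the best possible. It remains open whether $\eta_n$ can be replaced by an average approximation error, which would help with unbounded states.

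## References

Aguirregabiria, V., and P. Mira (2002): "Swapping the Nested Fixed Point Algorithm: A Class of Estimators for Discrete Markov Decision Models," *Econometrica*, 70, 1519–1543.

Arcidiacono, P., P. Bayer, F. A. Bugni, and J. James (2012): "Approximating High-Dimensional Dynamic Models: Sieve Value Function Iteration," Federal Reserve Bank of Cleveland Working Paper 12-10R.

Brown, D. B., J. E. Smith, and P. Sun (2010): "Information Relaxations and Duality in Stochastic Dynamic Programs," *Operations Research*, 58, 785–801.

Dam, T. (2026): "Second-Order Smooth Planning with Optimal-Transport Bellman Smoothing," arXiv:2609.06484.

de Farias, D. P., and B. Van Roy (2003): "The Linear Programming Approach to Approximate Dynamic Programming," *Operations Research*, 51, 850–865.

——— (2004): "On Constraint Sampling in the Linear Programming Approach to Approximate Dynamic Programming," *Mathematics of Operations Research*, 29, 462–478.

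Desai, V. V., V. F. Farias, and C. C. Moallemi (2012): "Pathwise Optimization for Optimal Stopping Problems," *Management Science*, 58, 2292–2308.

Du, S. S., S. M. Kakade, R. Wang, and L. F. Yang (2020): "Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning?" *ICLR*.

Foster, D. J., Z. Mhammedi, and D. Rohatgi (2025): "Is a Good Foundation Necessary for Efficient Reinforcement Learning? The Computational Role of the Base Model in Exploration," arXiv:2503.07453.

Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko (2019): "Planning in Entropy-Regularized Markov Decision Processes and Games," *NeurIPS*.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Kane, D., S. Liu, S. Lovett, and G. Mahajan (2022): "Computational-Statistical Gap in Reinforcement Learning," *COLT*.

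Kappen, H. J. (2005): "Linear Theory for Control of Nonlinear Stochastic Systems," *Physical Review Letters*, 95, 200201.

Kearns, M., Y. Mansour, and A. Y. Ng (2002): "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," *Machine Learning*, 49, 193–208.

Kristensen, D., P. K. Mogensen, J. M. Moon, and B. Schjerning (2021): "Solving Dynamic Discrete Choice Models Using Smoothing and Sieve Methods," *Journal of Econometrics*, 223, 328–360.

Munos, R., and C. Szepesvári (2008): "Finite-Time Bounds for Fitted Value Iteration," *Journal of Machine Learning Research*, 9, 815–857.

Nachum, O., M. Norouzi, K. Xu, and D. Schuurmans (2017): "Bridging the Gap Between Value and Policy Based Reinforcement Learning," *NeurIPS*.

Ross, S., G. Gordon, and J. A. Bagnell (2011): "A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning," *AISTATS*.

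Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55, 999–1033.

Ryu, E. K., and S. P. Boyd (2014): "Adaptive Importance Sampling via Stochastic Convex Programming," arXiv:1412.4845.

Shariff, R., and C. Szepesvári (2020): "Efficient Planning in Large MDPs with Weak Linear Function Approximation," *NeurIPS*.

Todorov, E. (2006): "Linearly-Solvable Markov Decision Problems," *NeurIPS*.

van der Laan, L., and N. Kallus (2026): "Soft Fitted Q-Iteration without Bellman Completeness: Occupancy Reweighting and Temperature Annealing," arXiv:2512.23927.

Weisz, G., P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári (2021): "On Query-Efficient Planning in MDPs under Linear Realizability of the Optimal State-Value Function," *COLT*.

Zinkevich, M. (2003): "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," *ICML*.

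## Appendix A Technical appendix

**Lemma A.1.** *If $G_x$ is $C^2$ and $\partial p_{x,a}/\partial q_a\le\kappa p_{x,a}$ on $\mathcal Q_x$ for all $a$, then Eq. (3.1) holds for every positive $\lambda\ge2\kappa$.*

*Proof.* Drop the index $x$, and write $G_{ab}$ for the second derivatives. The Hessian has zero row sums because the choice probabilities sum to one. Its off-diagonal entries are nonpositive because $p_a$ is nonincreasing in $q_b$ for $b\ne a$. Thus, on $\mathcal Q$ and for any vector $y$,

$$
y^\top\nabla^2G\,y=\sum_{a<b}|G_{ab}|(y_a-y_b)^2\le2\sum_aG_{aa}(y_a-p\cdot y)^2\le\lambda\sum_ap_a(y_a-p\cdot y)^2.
$$

For $t\in[0,1]$, define $q(t)$ by $e^{\lambda q_a(t)}=(1-t)e^{\lambda q_a}+te^{\lambda q_a'}$. The set $\mathcal Q$ is given by linear inequalities in the variables $e^{\lambda q_a}$, so $q(t)\in\mathcal Q$. Also $\ddot q_a=-\lambda\dot q_a^2$. The function $F(t)=e^{\lambda G(q(t))}$ therefore satisfies

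$$
F''=\lambda F\Big[\dot q^\top\nabla^2G\,\dot q+\lambda(p\cdot\dot q)^2-\lambda\sum_ap_a\dot q_a^2\Big]\le0 .
$$

Hence $F(1)\le F(0)+F'(0)=F(0)\sum_ap_a(q)e^{\lambda(q'_a-q_a)}$. □

**Proof of Lemma 3.1.** Add a terminal state $\dagger$. If the path stops in step 3 at time $t$, set $\tau=t+1$ and $x_\tau=\dagger$. If it stops in step 1 or 2 at time $t$, set $\tau=t$. Then $\tau$ is an almost surely finite stopping time for the sequence of states. On $\{t<\tau\}$ we have $b(x_t;\rho)\le2B+1$. On the same event, for bounded $F$,

$$
E[F(x_{t+1})\mid x_0,\dots,x_t]=(1-\beta)F(\dagger)+\beta P_\pi F(x_t).\tag{A.1}
$$

Let $f=V-\theta_0$, so that $|f-f(x_0)|\le B$. The operator $\Gamma$ is monotone and $\Gamma(\theta_0+c)=\Gamma\theta_0+\beta c$. Applying this to $V=\Gamma(\theta_0+f)$ gives

$$
|(1-\beta)f(x_0)-(\Gamma\theta_0-\theta_0)(x_0)|\le B,\qquad\text{so}\qquad|V(x_0)-z_0|\le HB.\tag{A.2}
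$$

*Part 1: the lower bound.* Put $D=V(x_0)-z$ and $w=V-\theta$. By Eq. (A.2), $D\le2HB$. We must show that $E[Z(\omega)]\ge1+2D$. From the definition of $\theta_\omega$,

$$
w(x)=D-s+f(x)-f(x_0)-\phi(x)\cdot\rho\le D+2B-\phi(x)\cdot\rho.
$$

Let $\bar w=D+4B+1$. The display shows that $w\le\bar w+2R_n$ everywhere and that $w(x_0)=D-s\le\bar w$. It also shows that $w(x)\le\bar w$ and $P_aw(x)\le\bar w$ whenever $b(x;\rho)\le2B+1$.

Define $h(y)=e^y$ for $y\le\bar w$ and $h(y)=e^{\bar w}(1+y-\bar w)$ for $y>\bar w$. This function is positive, increasing, and convex. It satisfies $h(w(x))\le e^D\Lambda$ for all $x\in X$.

Suppose that $b(x;\rho)\le2B+1$. Since $2B+1\le3B$, both $q_\theta(x)$ and $q_V(x)$ lie in $\mathcal Q_x$. Using $w=r(\cdot\,;\omega)+\Gamma V-\Gamma\theta$, we obtain

$$
\begin{aligned}
h(w(x))=e^{w(x)}&\le e^{r(x;\omega)}\sum_a\pi_a(x)\,e^{\beta P_aw(x)}\\
&\le e^{r(x;\omega)}\sum_a\pi_a(x)\big[1-\beta+\beta\,h(P_aw(x))\big]\\
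&\le e^{r(x;\omega)}\big[1-\beta+\beta P_\pi(h\circ w)(x)\big].
\end{aligned}
$$

The first inequality is Assumption D.4. The second uses convexity of the exponential and $P_aw(x)\le\bar w$. The third is Jensen's inequality for $h$.

Set $h(w(\dagger))=1$ and $Y_t=e^{S_t(\omega)}h(w(x_t))$. By the last display and Eq. (A.1), $Y_{t\wedge\tau}$ is a submartingale. It is bounded because $e^{S_t(\omega)}\le M$, and $Y_0=e^D$. Let

$$
\mu=E\big[e^{S_\tau(\omega)}1\{x_\tau=\dagger\}\big],\qquad\alpha=M\Lambda\,P(x_\tau\ne\dagger).
$$

Optional stopping gives

$$
e^D\le\mu+\alpha e^D.\tag{A.3}
$$

The variable $Z(\omega)$ equals $e^{2S_\tau(\omega)}$ when $x_\tau=\dagger$ and $M^2$ otherwise. The Cauchy–Schwarz inequality and $M=10HB\Lambda$ yield

$$
E[Z(\omega)]\ge\mu^2+10HB\,\alpha.\tag{A.4}
$$

If $\alpha\ge1/2$, the right side is at least $5HB\ge1+2D$. If $\alpha<1/2$, Eq. (A.3) gives $\mu\ge e^D(1-\alpha)\ge e^{D-2\alpha}$. Then $\mu^2\ge1+2D-4\alpha$, and Eq. (A.4) again gives $E[Z(\omega)]\ge1+2D$.

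*Part 2: the upper bound.* Write $\eta=\eta_n$, and let $\theta^\circ=\theta_0+c+W_n\cdot\rho^*\in\Theta_n$ satisfy $d(\theta^\circ,V)=\eta$. Put $v=V-\theta^\circ+\eta$ on $X$ and $v(\dagger)=0$. Then $0\le v\le2\eta\le B$. Define

$$
\omega^*=\big(V(x_0)+H\eta^2,\ -v(x_0),\ \rho^*\big).
$$

This point does not depend on $\omega$. It lies in $\Omega$ by Eq. (A.2) and $HB+H\eta^2\le2HB^2$. Substitution gives $\theta_{\omega^*}=V-v+H\eta^2$. Also $\operatorname{osc}(W_n\cdot\rho^*)\le B+2\eta\le2B$, so $b(x;\rho^*)\le2B$ for all $x$.

Convexity of $G_x$ implies $\Gamma\theta+\beta P_\pi(V-\theta)\le\Gamma V=V$. Inserting this in Eq. (3.2) gives, for every $x\in X$,

$$
r(x;\omega^*)\le V(x)-\theta_{\omega^*}(x)+\beta P_\pi(\theta_{\omega^*}-V)(x)=v(x)-\beta P_\pi v(x)-\eta^2.\tag{A.5}
$$

Hoeffding's (1963) lemma states that a random variable $Y$ with values in an interval of length $c$ satisfies $\log Ee^{tY}\le tEY+t^2c^2/8$. Together with Eq. (A.1), it shows that on $\{t<\tau\}$,

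$$
E\big[e^{2v(x_{t+1})}\mid x_0,\dots,x_t\big]\le\exp\{2\beta P_\pi v(x_t)+2\eta^2\}.
$$

Let $U_t=\exp\{2S_t(\omega^*)+2v(x_t)\}$. By the last display and Eq. (A.5), $U_{t\wedge\tau}$ is a nonnegative supermartingale. Since $U_0=1$, Fatou's lemma gives $E[U_\tau]\le1$.

It remains to check that $Z(\omega^*)\le U_\tau$ however the path stops. After step 1, $Z(\omega^*)=0$. After step 2, Eq. (A.5) and $v\ge0$ give $\xi r(x_\tau;\omega^*)\le v(x_\tau)$. After step 3, $Z(\omega^*)=U_\tau$. Therefore $E[Z(\omega^*)]\le1$, and $E[\ell(\omega^*)]\le V(x_0)+H\eta^2$. □

**Proof of Theorem 3.1.** Let $E_i$ denote expectation given the first $i-1$ paths. The number $T$ of visits on path $i$ exceeds $t$ with conditional probability at most $\beta^t$. Hence $E_iT\le H$ and $E_iT^2\le2H^2$. The first of these bounds gives the claim about visits.

Next we bound the subgradients. The gradient of $r(x;\cdot)$ is $(\beta-1,\ \beta-1,\ \beta P_\pi\phi(x)-\phi(x))$. Its norm is less than 5 because $\|\phi\|\le2$. After step 2 or 3, therefore, $\|g_i\|\le1+M^2(1+5T)$. After step 1, $\|g_i\|\le1+M^2$, since $b(x;\cdot)$ is 2-Lipschitz and the denominator of $Z$ exceeds one. In all cases $\|g_i\|\le7TM^2$, so

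$$
E_i\|g_i\|^2\le\bar g^2,\qquad\bar g=10HM^2.
$$

Let $\sigma=\Delta/(\bar g\sqrt N)$ be the step size. Projection onto $\Omega$ does not increase the distance to $\omega^*$, so

$$
\|\omega_{i+1}-\omega^*\|^2\le\|\omega_i-\omega^*\|^2-2\sigma\,g_i\cdot(\omega_i-\omega^*)+\sigma^2\|g_i\|^2.
$$

Summing over $i$ gives

$$
\sum_ig_i\cdot(\omega_i-\omega^*)\le\mathcal R:=\frac{\Delta^2}{2\sigma}+\frac\sigma2\sum_i\|g_i\|^2,\qquad E\mathcal R\le\bar g\Delta\sqrt N.\tag{A.6}
$$

Let $y_i=\ell_i(\omega_i)$ and $y_i^*=y_i+g_i\cdot(\omega^*-\omega_i)$. Convexity gives $y_i^*\le\ell_i(\omega^*)$. By Lemma 3.1,

$$
E_iy_i\ge V(x_0),\qquad E_iy_i^*\le V(x_0)+H\eta_n^2 .
$$

The first inequality proves that $E[\hat V_n(x_0)]\ge V(x_0)$.

Given the earlier paths, $y_i$ lies in an interval of length $M^2/2$. Its conditional standard deviation is thus at most $M^2/4$, and that of $y_i^*$ is at most $M^2/4+\bar g\Delta$. Martingale differences are uncorrelated, so

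$$
E\big(V(x_0)-\hat V_n(x_0)\big)_+\le E\Big|\frac1N\sum_i(y_i-E_iy_i)\Big|\le\frac{M^2}{4\sqrt N}.
$$

By Eq. (A.6), $\hat V_n(x_0)\le N^{-1}\sum_iy_i^*+\mathcal R/N$. The same argument applied to $y_i^*$ yields

$$
E\big(\hat V_n(x_0)-V(x_0)-H\eta_n^2\big)_+\le\frac{M^2/4+2\bar g\Delta}{\sqrt N}.
$$

Since $M^2/2+2\bar g\Delta\le21HM^2\Delta$, adding the two bounds proves Eq. (3.3). Statements 1 and 2 follow because $C_n$ does not depend on $x_0$. □

**Proof of Theorem 3.2.** By Eq. (3.3) and Markov's inequality, each copy of $\hat V_n(x^j)$ lies in $[V(x^j)-\zeta,\ V(x^j)+e_n]$ with probability at least $3/4$. A median of $I$ copies leaves this interval only if at least half of them do. By Hoeffding's inequality, that event has probability at most $e^{-I/8}\le\delta/m$. A union bound gives the first claim of part 1, and we work on the event where it holds.

For any $\theta\in\Theta_n$,

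$$
d_n(\hat\theta_n,V)\le d_n(\hat\theta_n,\tilde V_n)+e_n\le d_n(\theta,\tilde V_n)+e_n\le d_n(\theta,V)+2e_n,
$$

which completes part 1. Now take $\theta=\theta^\circ$, a best uniform approximation. Under the condition of part 2,

$$
d(\hat\theta_n,V)\le K_2\big[d_n(\theta^\circ,V)+2e_n\big]+\eta_{1,n}\le\frac{K_2}{K_1}(\eta_n+\eta_{1,n})+2K_2e_n+\eta_{1,n}.
$$

Under the condition of part 3, using $d_n\le d$,

$$
d(\hat\theta_n,V)\le K\big[d_n(\hat\theta_n,V)+d_n(V,\theta^\circ)\big]+\eta_n\le K(2\eta_n+2e_n)+\eta_n.\qquad\square
$$

**Proof of Theorem 4.1.** The states are the nodes of a binary tree of depth $L$ with root $x_0$, together with one absorbing state. The two actions lead to the two children of a node, and from a leaf to the absorbing state. Let $G(q)=\log(e^{q_1}+e^{q_2})$ and $\beta=1-1/(2L)$, so that $\beta^L\ge1/2$.

In model $0$ every payoff is $-\log2$, and $V=0$. For each leaf $j$, model $j$ adds $4L$ to both payoffs at that leaf. In model $j$, $V$ equals $4L$ at leaf $j$ and vanishes off the path from the root to $j$. Its values along the path, indexed by depth, satisfy

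$$
V_t=\log\big(\tfrac12+\tfrac12e^{\beta V_{t+1}}\big)\ge\beta V_{t+1}-\log2 .
$$

Hence $0\le V\le4L$ and $V(x_0)\ge2L-L\log2>L$.

There are $2^{L+1}$ states. Assign to them unit vectors $W_n(x)$ whose pairwise inner products are at most $c=\eta/(8L^2)$ in absolute value. Independent uniform vectors in $\{\pm n^{-1/2}\}^n$ violate this for a given pair with probability at most $2e^{-nc^2/2}$. A union bound shows that a valid assignment exists with $n=O(L^5/\eta^2)$.

In every model, $\sum_xV(x)\le4L(L+1)\le8L^2$. The vector $\rho=\sum_xV(x)W_n(x)$ thus has $\|\rho\|\le8L^2$ and satisfies $|W_n(x)\cdot\rho-V(x)|\le\eta$ for all $x$. This verifies the assumptions.

Run the procedure in models $0$ and $j$ with the same random numbers. The two runs coincide until leaf $j$ is visited. With probability at least $1/3$ both estimates are within $L/2$ of their targets, and then they must differ. So the run in model $0$ visits leaf $j$ with probability at least $1/3$. Summing over the leaves shows that it makes at least $2^L/3=2^{B/4}/3$ visits in expectation. □
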